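# The Worst-Case Price of Online Funnel Planning Under Rate-Limited Convex Hard and Soft Constraints Is Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ outputs in a bounded workspace, subject to convex hard and soft constraints. The constraints depend in a known way on a signal that may follow any rate-limited path in a geodesic metric space. Suppose that every such signal, if revealed in advance, admits a constraint consistent funnel of a given radius whose center line has $r$-th derivative at most $A$. We prove that a single causal planner produces such a funnel for all signals, with the same radius and with $r$-th derivative at most $K_r n^{r+2}A$. The constant $K_r$ depends on $r$ only. A factor of order $n^{r-1/2}$ is unavoidable for some constraints, and for $r=1$ the optimal order $\sqrt n$ is attained without memory. For uncertain fully actuated Euler–Lagrange systems that start close enough to the center line, a model-free feedback keeps the output in the funnel, with a peak input bounded in terms of the clairvoyant acceleration. No claim of computational efficiency is made.

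## I. Introduction

Control systems often face two kinds of output constraints. Hard constraints express safety and must always hold. Soft constraints express performance and should hold whenever safety permits. Both may move unpredictably, for instance when a robot follows a target through a changing workspace. The designer then needs to know whether they can be met in real time, and with how much actuation.

Funnel control [2], [4] and prescribed performance control [3] keep the output of an unknown plant inside a given moving tube. Control barrier functions [5] accommodate priorities, and model-free versions now exist for funnels around a reference [6]. Mehdifar, Bechlioulis and Dimarogonas [1] proposed to settle conflicts by planning the tube itself online. Their *constraint consistent funnel* (CCF) handles decoupled interval constraints and recovers violated soft constraints exponentially. Their later work [7] covers coupled constraints and higher relative degree in closed form, with recovery in the absence of deadlocks. The guarantees in [1], [7] show that the effort is bounded, but do not compare it with the effort that the given constraints really require. This leaves open how much is lost by planning online.

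Neighboring theories do not settle this question. Liu and Ozay [8] show that, for discrete-time linear systems, the benefit of additional preview decays exponentially, with constants that depend on the problem. Convex body chasing [9], [10] compares online and offline path lengths, within a factor $n$ [10], but gives no bound on peak speed or acceleration. The closest mathematical results are the finiteness principles for selections. Fefferman, Israel and Luli [11] obtain smooth selections on Euclidean domains, without causality. Fefferman and Shvartsman [12] obtain Lipschitz selections on arbitrary metric spaces, with an unspecified dimension-dependent constant. Their theorem concerns first derivatives only, whereas actuator limits concern second or higher ones.

This paper answers the question for all bounded convex constraint families and all derivative orders $r$, when any rate-limited evolution of the constraints may occur. Let $A_r^\star$ be the peak $r$-th derivative that a planner with complete knowledge of the future needs in its worst scenario. We prove the following.

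- Some causal planner needs at most $K_rn^{r+2}A_r^\star$ (Theorem 1). It loses no margin and has no recovery transient. The factor does not depend on the shape or number of the constraints, the funnel radius, or the dimension of the signal that moves them.
- For some constraints, every causal planner needs at least a constant times $n^{r-1/2}A_r^\star$ (Theorem 3). For $r=1$ the factor $\sqrt n$ always suffices (Theorem 4).
- For suitably initialized Euler–Lagrange systems, a model-free feedback keeps the output in the funnel with a corresponding input bound (Theorem 2).

The proof borrows from [11], [12] the use of Helly's theorem on iterated refinements, and an induction on wide directions followed by Whitney-type patching. The new ingredients are scenarios that turn clairvoyant trajectories into static multiscale information, a way to keep these scenarios short, and a causal induction whose slicing steps lose only a bounded factor in total.

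## II. Problem Formulation

Throughout, $|\cdot|$ is the Euclidean norm and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. The plant is the Euler–Lagrange (EL) system

$$\dot x=v,\qquad M(x)\dot v+N(t,x,v)=u, \tag{1}$$

with output $x\in\mathbb R^n$ and drift $N=C(x,v)v+g(x)+D(x)v-w(t)$.

**Assumption 1.** $M$ is symmetric and positive definite, $M,C,g,D$ are continuous, and $w$ is bounded and piecewise continuous. The designer knows none of them.

The constraints depend on a *configuration* $p$ in a metric space $(P,d)$.

**Assumption 2.** $P$ is geodesic: any $p,q\in P$ are joined by a 1-Lipschitz path of duration $d(p,q)$. Every 1-Lipschitz map $p:[0,\infty)\to P$ may occur, and is called a *scenario*.

For example, $P$ can be a convex subset of a normed space, with the norm scaled by the known rate bound.

Fix $R>0$ and $0<\varepsilon\le\mu$. Each configuration has a compact convex hard set $H(p)\subset R\mathbb B$ that contains a ball of radius $\mu$, and a closed convex soft set $S(p)$. The maps $H,S$ are known. Call $p$ *compatible* if $H(p)\cap S(p)$ contains a ball of radius $\mu$, and define

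$$F(p)=\begin{cases}\{y:\ y+\varepsilon\mathbb B\subset H(p)\cap S(p)\}, & p\text{ compatible},\\ \{y:\ y+\varepsilon\mathbb B\subset H(p)\}, & \text{otherwise}.\end{cases} \tag{2}$$

A tube $c(t)+\varepsilon\mathbb B$ is a CCF for the scenario $p(\cdot)$ if

$$c(t)\in F(p(t))\qquad\text{for all }t\ge0. \tag{3}$$

A CCF thus respects the hard constraints always, and the soft constraints at every instant of compatibility. The planning results use only the following property of (2).

**Property 1.** Each $F(p)$ is a nonempty compact convex subset of $R\mathbb B$.

No continuity of $F$ is needed. This matters because (2) jumps when a conflict begins or ends. Any other rule with Property 1, such as one with several priority levels, is covered as well.

Fix an integer $r\ge1$. A *center line* is a function $c\in W^{r,\infty}_{\rm loc}([0,\infty);\mathbb R^n)$ that satisfies (3). Its *effort* is $\|c^{(r)}\|_\infty$. A *planner* assigns a center line to each scenario, and its effort is the supremum over all scenarios. It is *causal* if $c(t),\dots,c^{(r-1)}(t)$ depend only on $p|_{[0,t]}$. The *clairvoyant effort* is

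$$A_r^\star=\sup_{p(\cdot)}\ \inf_{c\text{ satisfying }(3)}\|c^{(r)}\|_\infty . \tag{4}$$

No planner, causal or not, has effort below $A_r^\star$.

**Problem.** Under Assumptions 1 and 2, find

1. a causal planner whose effort exceeds $A_r^\star$ by a factor that depends only on $n$ and $r$;
2. a model-free feedback for (1) that keeps $x$ in the planned CCF, with a corresponding bound on $u$.

**Remark 1.** Suppose that $\varepsilon<\mu$ and that $H,S$ are 1-Lipschitz in the Hausdorff distance. After scaling $d$, this includes the moving boxes of [1]. Then $A_r^\star<\infty$.

To see this, put $\delta=(\mu-\varepsilon)/2$. For each integer $l\ge0$, let $y_l$ be the center of a ball of radius $\varepsilon+\delta$ in $(H\cap S)(p(l\delta))$ if there is one, and in $H(p(l\delta))$ otherwise. Comparing support functions gives $y_l\in F(p(t))$ for $|t-l\delta|\le\delta$. A smooth partition of unity then yields a center line with effort of order $R\delta^{-r}$. This bound ignores the geometry and may exceed $A_r^\star$ by an arbitrarily large factor, so it does not solve the Problem.

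## III. Main Results

We first extract a static, multiscale description of the constraints from the finiteness of (4). We then build the planner from it and close the loop.

The letter $K$ denotes constants that depend only on $r$. Fix $A>A_r^\star$ and $\sigma>0$, and set

$$m=2(4r)^{2r},\qquad b=2rm,\qquad \alpha=\frac{2r}{2r+1}.$$

Then $b^\alpha=m/2$ and $b\ge64$. For $j\in\mathbb Z$ define

$$\sigma_j=\sigma b^j,\qquad \tau_j=2(4n)^{1/\alpha}\sigma_j,\qquad \rho_j=2A(b\tau_j)^r=\lambda\sigma_j^r, \tag{5}$$

where $\lambda=2(2b)^r(4n)^{r+1/2}A$. Note that $\sum_{i\le j}\rho_i\le\frac32\rho_j$.

We use Helly's theorem in the following form [15]. If a family of compact convex subsets of $\mathbb R^n$ has empty intersection, then so does a subfamily with at most $n+1$ members.

### A. Multiscale Description of the Constraints

Define compact convex sets by

$$G_0(p)=F(p)+2\rho_0\mathbb B,\qquad G_j(p)=\bigcap_{q:\,d(p,q)\le\sigma_j}\big(G_{j-1}(q)+\rho_j\mathbb B\big),\quad j\ge1. \tag{6}$$

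A point of $G_j(p)$ can absorb any change of the configuration of size $\sigma_j$ by a move of size $\lambda\sigma_j^r$, and remains able to absorb the changes at all smaller scales. The goal of this subsection is to show that such points exist.

A *test* is a finite rooted tree with the following structure.

- Each vertex has an integer level and at most $m$ children, whose level is lower by one.
- Each leaf carries a label in $P$.
- Any two leaves below a vertex of level $j$ have labels at distance at most $\tau_j$.

For a leaf $z$ with label $q$, put $\Gamma(z)=F(q)$. For any other vertex $z$, of level $j$, put

$$\Gamma(z)=\bigcap_{z'\text{ child of }z}\big(\Gamma(z')+\rho_j\mathbb B\big).$$

The level and the *root set* of a test are the level and the set $\Gamma$ of its root. Root sets are compact and convex. Similar sets appear, for first derivatives, in [12, Sec. 5] and [13].

**Lemma 1.** *The root set of every test is nonempty.*

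*Proof.* We construct a scenario that visits all labels, and average its center line with weights that cancel polynomials. The cancellation is a weighted form of Prouhet's classical construction [14].

**Step 1 (weights).** Let $X$ be the sum of $r$ independent variables, each uniform on $\{0,\dots,m-1\}$. For $a\in\{0,\dots,m-1\}$, let $\pi_a$ be the law of $X$ conditioned on $X\equiv a\pmod m$.

The generating function of $X$ vanishes to order $r$ at every $m$-th root of unity $\omega\ne1$. Hence $\mathbb E[X^l\omega^X]=0$ for $0\le l<r$, and

$$\mathbb E\big[X^l\mathbf 1_{\{X\equiv a\}}\big]=\frac1m\sum_{\omega^m=1}\omega^{-a}\,\mathbb E[X^l\omega^X]=\frac1m\mathbb E[X^l].$$

So the laws $\pi_a$ have the same moments of order less than $r$. Their supports are disjoint subsets of $\{0,\dots,r(m-1)\}$.

**Step 2 (scenario).** Let $J$ and $I$ be the highest and lowest levels in the test. Mark the edges from each vertex to its children with distinct digits in $\{0,\dots,m-1\}$. For a vertex $z$ and $I<j\le J$, let $a_j(z)$ be the digit of the edge that leaves level $j$ on the path from the root to $z$. If there is no such edge, put $a_j(z)=0$. Define the random time

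$$T_z=\sum_{I<j\le J}2\tau_jX_j,\qquad X_j\sim\pi_{a_j(z)}\ \text{independent}.$$

Let $z\ne z'$ be leaves whose last common ancestor has level $j$, and take possible values $t$ of $T_z$ and $t'$ of $T_{z'}$. The corresponding values of $X_j$ differ. If $i\ge j$ is the highest index at which the two sequences of values differ, then

$$|t-t'|\ge2\tau_i-2r(m-1)\frac{\tau_i}{b-1}\ge\tau_i\ge\tau_j .$$

Therefore, assigning the label of each leaf $z$ to all possible values of $T_z$ defines a 1-Lipschitz map on a finite set of times. Extend it to a scenario, using geodesics between consecutive times and constants at both ends. Since $A>A_r^\star$, this scenario has a center line $c$ with effort at most $A$.

**Step 3 (averaging).** Put $y_z=\mathbb E\,c(T_z)$ for every vertex $z$. If $z$ is a leaf, convexity gives $y_z\in\Gamma(z)$.

Now let $z$ have level $j$, and let $z'$ be a child of $z$. The definitions of $T_z$ and $T_{z'}$ differ only in the law of $X_j$. Condition on the sum $t_0$ of the other terms, and expand $c(t_0+2\tau_jX_j)$ about $t_0$ to degree $r-1$. By Step 1, the polynomial part has the same mean under both laws. The remainder is at most $A(2rm\tau_j)^r=\rho_j/2$. Hence $|y_z-y_{z'}|\le\rho_j$.

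Induction from the leaves gives $y_z\in\Gamma(z)$ for all $z$. ∎

Applying Helly's theorem to (6) one vertex at a time would produce $n+1$ children per vertex. Such a tree takes too long to visit. The next proof applies Helly's theorem to a whole list of configurations at once, which keeps the branching independent of $n$.

**Lemma 2.** *$G_j(p)\ne\emptyset$ for all $j\ge0$ and $p\in P$.*

*Proof.* For a nonempty finite list $L=(q_1,\dots,q_k)$ in $P$, put

$$\ell(L)=\sum_{i<k}d(q_i,q_{i+1})^\alpha .$$

Since $d^\alpha$ is a metric, $L$ has diameter at most $\ell(L)^{1/\alpha}$. Moreover, $L$ can be *cut* into at most $m$ consecutive sublists, each with $\ell\le\ell(L)/m$. To do so, divide $[0,\ell(L)]$ into $m$ equal intervals and group the entries by their cumulative length.

**Claim.** Let $j\ge0$ and $\ell(L)\le2n\sigma_j^\alpha$. Let $Z$ be a compact convex set, possibly empty, that is disjoint from $\bigcap_{q\in L}G_j(q)$. Then there is a test of level $j$ whose root set is disjoint from $Z$, and each of whose labels is within $2\sigma_j$ of an entry of $L$.

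We prove the Claim by induction on $j$.

**Case I ($j=0$).** Cut $L$, cut the resulting sublists, and continue. Stop at a sublist when it has $\ell=0$, and label it by its only configuration. The process ends because $L$ is finite and each cut reduces $\ell$ by a factor of at least $m$.

In the resulting tree, a sublist of level $i\le0$ has $\ell\le2n\sigma_i^\alpha$, since $m\ge b^\alpha$. Its diameter is thus at most $\tau_i$, so the tree is a test. Every $q\in L$ is a label. Hence the root set lies in $F(q)+\sum_{i\le0}\rho_i\mathbb B\subset G_0(q)$ for every $q\in L$, and it misses $Z$.

**Case II ($j\ge1$).** By (6), the sets $Z\cap(G_{j-1}(q')+\rho_j\mathbb B)$ have empty intersection as $q'$ ranges over the configurations within $\sigma_j$ of an entry of $L$. By Helly's theorem, at most $n+1$ such configurations suffice. Assign each of them to an entry of $L$ within $\sigma_j$, and order them as these entries are ordered. The resulting list $L'$ has at most $n$ consecutive pairs, so

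$$\ell(L')\le\ell(L)+2n\sigma_j^\alpha\le4n\sigma_j^\alpha .$$

Cut $L'$ into $L_1,\dots,L_k$ with $k\le m$. Then

$$\ell(L_a)\le4n\sigma_j^\alpha/m=2n\sigma_{j-1}^\alpha .$$

With $Y_a=\bigcap_{q\in L_a}G_{j-1}(q)$, we have

$$Z\cap\bigcap_{a=1}^k(Y_a+\rho_j\mathbb B)=\emptyset . \tag{7}$$

Equation (7) says exactly that $Y_1$ is disjoint from the compact convex set

$$Z_1=\Big(Z\cap\bigcap_{a\ne1}(Y_a+\rho_j\mathbb B)\Big)+\rho_j\mathbb B .$$

The induction hypothesis, applied to $L_1$ and $Z_1$, gives a test of level $j-1$ whose root set misses $Z_1$. Thus (7) remains true when $Y_1$ is replaced by this root set. Replace $Y_2,\dots,Y_k$ in turn in the same way, and join the $k$ tests under a new root of level $j$. The new root set misses $Z$.

All labels are within $2\sigma_{j-1}$ of $L'$. They are therefore within $2\sigma_j$ of $L$, and their mutual distances are at most $(4n)^{1/\alpha}\sigma_j+4\sigma_{j-1}\le\tau_j$. So the new tree is a test, and the Claim is proved.

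Finally, suppose that $G_j(p)=\emptyset$. Apply the Claim with $L=(p)$ and $Z=(R+2\rho_j)\mathbb B$. This $Z$ contains the root set of every test of level $j$. The Claim therefore produces a test with an empty root set, contrary to Lemma 1. ∎

### B. Online Funnel Planning

The planner looks for the largest scale at which the current set (6) is wide in some direction. It freezes the coordinate in that direction for a comparable time, and hands the remaining coordinates to a faster copy of itself. The following notion describes the data passed down in this recursion.

For $0\le k\le n$, put $\gamma_k=(1+1/n)^{(n-k)/2}\in[1,2]$. A *$k$-ladder over $Q\subset P$ with top level $J\ge0$* is a family of nonempty compact convex sets $G_j(p)$, for $0\le j\le J$ and $p\in Q$, such that:

- **(L1)** all sets lie in one $k$-dimensional affine subspace and in one ball of radius $4\rho_{J+1}$;
- **(L2)** $G_j(p)\subset G_{j-1}(q)+\gamma_k\rho_j\mathbb B$ whenever $j\ge1$ and $d(p,q)\le\sigma_j$.

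Iterating (L2) gives

$$G_j(p)\subset G_i(q)+3\rho_j\mathbb B\qquad\text{if } 0\le i<j\text{ and }d(p,q)\le\sigma_j. \tag{8}$$

Set $W=40\,b^{2r}\sqrt n$.

**Lemma 3.** *Let $G$ be a $k$-ladder over $Q$, and let $j\ge1$. Suppose that $G_j(p)$ contains the points $\zeta\pm\frac W4\rho_je$, where $|e|=1$. Then there is a $(k-1)$-ladder $G'$ over $Q'=\{q\in Q:d(p,q)\le\sigma_j\}$, with top level $j-1$, such that*

$$G'_i(q)\subset G_i(q)\cap(\zeta+4\rho_j\mathbb B).$$

*Proof.* Within the affine subspace of $G$, let $\Lambda$ be the hyperplane through $\zeta$ orthogonal to $e$, and let $\Pi$ be the orthogonal projection onto $\Lambda$. For $0\le i<j$ and $q\in Q'$, define

$$\eta_i=3\rho_j+2\sum_{i<l<j}\rho_l\le4\rho_j,\qquad G'_i(q)=G_i(q)\cap\Lambda\cap(\zeta+\eta_i\mathbb B).$$

Property (L1) is immediate.

By (8), each $G_i(q)$ contains points $z_\pm$ within $3\rho_j$ of $\zeta\pm\frac W4\rho_je$. They satisfy

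$$|\Pi z_\pm-\zeta|\le3\rho_j,\qquad \pm e^\top(z_\pm-\zeta)\ge\big(\tfrac W4-3\big)\rho_j\ge7\sqrt n\,\rho_j. \tag{9}$$

The segment between them meets $\Lambda$ within $3\rho_j$ of $\zeta$. Hence $G'_i(q)\ne\emptyset$.

To prove (L2), let $1\le i<j$, let $q,q'\in Q'$ with $d(q,q')\le\sigma_i$, and let $y\in G'_i(q)$. Choose $y'\in G_{i-1}(q')$ with $|y'-y|\le\gamma_k\rho_i$. Write $y'-y=f+he$ with $f\perp e$. By symmetry we may assume $h\ge0$.

Take $z_-\in G_{i-1}(q')$ as in (9). The segment from $y'$ to $z_-$ meets $\Lambda$ at a point

$$y''=(1-\beta)y'+\beta z_-=(1-\beta)(y+f)+\beta\,\Pi z_-,$$

where $\beta\in[0,1]$ and $\beta\le h/(7\sqrt n\,\rho_j)$. By convexity $y''\in G_{i-1}(q')$. Also

$$|y''-\zeta|\le\max\{\eta_i+2\rho_i,\,3\rho_j\}=\eta_{i-1}.$$

Thus $y''\in G'_{i-1}(q')$. Finally, $|\Pi z_--y|\le7\rho_j$, so the Cauchy–Schwarz inequality gives

$$|y''-y|\le|f|+\frac h{\sqrt n}\le\sqrt{1+\tfrac1n}\;|y'-y|\le\gamma_{k-1}\rho_i .$$

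This proves (L2). ∎

**Lemma 4.** *There are constants $B_1,\dots,B_r$, depending only on $r$, with the following property. For every $k$-ladder $G$ over $Q$ with top level $J$, there is a rule that assigns a $C^\infty$ function $c$ to each 1-Lipschitz $p:[0,\infty)\to Q$, such that:*

*(i) $c(t)$ and all its derivatives at $t$ depend only on $p|_{[0,t]}$;*

*(ii) $c(t)$ lies in the convex hull of the sets of the ladder, and $\operatorname{dist}(c(t),G_0(p(t)))\le8\rho_2$;*

*(iii) $|c^{(i)}|\le B_iW\lambda\sigma_J^{r-i}$ for $1\le i<r$, and $|c^{(r)}|\le kB_rW\lambda$.*

*Proof.* We use induction on $k$. If $k=0$ or $J\le1$, let $c$ be constant, equal to a fixed point of one of the sets. Then (ii) follows from (L1). Now let $k\ge1$ and $J\ge2$.

**Step 1 (scales).** For $p\in Q$, let $j(p)$ be the largest $j\in\{1,\dots,J\}$ with $\operatorname{diam}G_j(p)\ge W\rho_j$. Put $j(p)=0$ if there is none. All diameters are at most $8\rho_{J+1}<W\rho_{J-1}$, so $j(p)\le J-2$. We claim that

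$$d(p,q)\le\sigma_{j(p)}\quad\Longrightarrow\quad|j(p)-j(q)|\le1. \tag{10}$$

If $j=j(p)\ge2$, then (L2) gives

$$\operatorname{diam}G_{j-1}(q)\ge(W-4)\rho_j\ge W\rho_{j-1}.$$

Hence $j(q)\ge j(p)-1$, which is trivial when $j(p)\le1$. If $j(q)>j(p)$, the same argument applies with $p$ and $q$ exchanged. This proves (10).

**Step 2 (anchors).** We fix a point $\zeta(p)$ for each $p\in Q$. If $j(p)=0$, take any point of $G_1(p)$.

If $j=j(p)\ge1$, use (L2) to choose $y\in G_j(p)$ within $2\rho_{j+1}$ of $G_{j+1}(p)$. Some point of $G_j(p)$ is at least $W\rho_j/2$ away from $y$. So $G_j(p)$ contains a segment of length $W\rho_j/2$ that starts at $y$. Let $\zeta(p)$ be its midpoint, and let $G^p$ be the $(k-1)$-ladder that Lemma 3 associates with this segment.

In both cases $\operatorname{diam}G_{j(p)+1}(p)<W\rho_{j(p)+1}$. Every point of $G_{j(p)+1}(p)$ is therefore within $2W\rho_{j(p)+1}$ of $\zeta(p)$.

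Suppose that $d(p,q)\le\sigma_{j(p)}$, and put $i=\max\{j(p),j(q)\}+2\le J$. By (8), any point of $G_i(p)$ is within $3\rho_i$ of both $G_{j(p)+1}(p)$ and $G_{j(q)+1}(q)$. Since $i\le j(p)+3$ by (10),

$$|\zeta(p)-\zeta(q)|\le6\rho_i+4W\rho_{i-1}\le KW\rho_{j(p)}. \tag{11}$$

**Step 3 (the rule).** Define update times by

$$t_0=0,\qquad p_\nu=p(t_\nu),\qquad j_\nu=j(p_\nu),\qquad t_{\nu+1}=t_\nu+\sigma_{j_\nu-2}.$$

They are at least $\sigma_{-2}$ apart, so they do not accumulate. By (10), $|j_{\nu+1}-j_\nu|\le1$. Hence $t_{\nu+2}-t_\nu\le\sigma_{j_\nu}$, and $d(p(t),p_\nu)\le\sigma_{j_\nu}$ on $[t_\nu,t_{\nu+2}]$.

On this interval define a local plan $c_\nu$ as follows.

- If $j_\nu=0$, put $c_\nu\equiv\zeta(p_\nu)$.
- If $j_\nu\ge1$, start the rule for the ladder $G^{p_\nu}$ at time $t_\nu$, and feed it the signal $p(\min\{t,t_{\nu+2}\})$.

In both cases $c_\nu$ satisfies (ii) for the ladder $G$. This follows from (L2) in the first case, and from Lemma 3 and the induction hypothesis in the second. In both cases also $|c_\nu-\zeta(p_\nu)|\le4\rho_{j_\nu}$.

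Fix once and for all a smooth $\varphi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Put $c=c_0$ on $[0,t_1]$. For $\nu\ge1$, put

$$c(t)=c_{\nu-1}(t)+\varphi\Big(\frac{t-t_\nu}{t_{\nu+1}-t_\nu}\Big)\big(c_\nu(t)-c_{\nu-1}(t)\big),\qquad t\in[t_\nu,t_{\nu+1}]. \tag{12}$$

This function is smooth. Property (i) holds because $t_{\nu+1}$ is known at time $t_\nu$ and the local plans satisfy (i). Property (ii) is preserved by convex combinations.

**Step 4 (derivatives).** On $[0,t_1]$, property (iii) follows from the induction hypothesis. Consider $[t_\nu,t_{\nu+1}]$ with $\nu\ge1$, and write $j=j_\nu$. By (11) and Step 3,

$$|c_\nu-c_{\nu-1}|\le B_0W\lambda\sigma_j^r,$$

where $B_0$ depends only on $r$.

Each of the two local plans is constant or comes from a ladder with top level at most $j$. By induction, its derivative of order $i$ is bounded by $B_iW\lambda\sigma_j^{r-i}$ for $1\le i<r$, and by $(k-1)B_rW\lambda$ for $i=r$. Since $t_{\nu+1}-t_\nu=\sigma_j/b^2$, Leibniz' rule applied to (12) gives

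$$|c^{(i)}|\le\max\{|c_{\nu-1}^{(i)}|,|c_\nu^{(i)}|\}+K_0(B_0+\dots+B_{i-1})W\lambda\sigma_j^{r-i},\qquad1\le i\le r.$$

Here $K_0$ depends only on $r$, and not on the $B_i$. We may therefore define

$$B_i=K_0(B_0+\dots+B_{i-1}),\qquad 1\le i\le r,$$

independently of $k$ and $n$. For $i<r$, using $j\le J-2$, we obtain

$$|c^{(i)}|\le2B_iW\lambda\sigma_j^{r-i}\le B_iW\lambda\sigma_J^{r-i}.$$

For $i=r$ we obtain $|c^{(r)}|\le kB_rW\lambda$. ∎

We can now solve the first part of the Problem.

**Theorem 1.** *For each $r\ge1$ there is a constant $K_r$ with the following property. Let Assumption 2 hold, let $F$ have Property 1, and let $A_r^\star<\infty$. Then there is a causal planner such that, for every scenario,*

$$c(t)\in F(p(t))\ \text{ for all }t\ge0,\qquad \|c^{(r)}\|_\infty\le K_r\,n^{r+2}A_r^\star. \tag{13}$$

*In particular, a causal planner of finite effort exists if and only if $A_r^\star<\infty$.*

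*Proof.* Choose $J\ge1$ with $\rho_J\ge R$. For $j\le J$, the sets (6) lie in $(R+2\rho_J)\mathbb B\subset4\rho_{J+1}\mathbb B$. They are nonempty by Lemma 2, and they satisfy (L2) with $\gamma_n=1$. So they form an $n$-ladder over $P$. Lemma 4 gives a causal rule with

$$\operatorname{dist}(c(t),F(p(t)))\le9\rho_2,\qquad \|c^{(r)}\|_\infty\le nB_rW\lambda=K_rn^{r+2}A. \tag{14}$$

The last equality defines $K_r$, which depends only on $r$.

It remains to remove the error $9\rho_2$. Take sequences $\sigma\downarrow0$ and $A\downarrow A_r^\star$ along which $9\rho_2\le1$ and $A\le A_r^\star+1$. Let $\mathcal X$ be the set of functions with $\|c\|_\infty\le R+1$ and $\|c^{(r)}\|_\infty\le K_rn^{r+2}(A_r^\star+1)$. Their intermediate derivatives are uniformly bounded, so $\mathcal X$ is compact in $C^{r-1}_{\rm loc}$ by the Arzelà–Ascoli theorem.

Each rule is a point in a product of copies of $\mathcal X$, one per scenario. By Tychonoff's theorem, the sequence of rules has a cluster point. Causality and the inequalities (14) are closed conditions in this product. The cluster point is therefore causal and satisfies (13). ∎

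**Remark 2.** The limit is needed only to preserve the radius exactly. If $9\rho_2<\varepsilon$, the rule (12) already gives a smooth CCF of radius $\varepsilon-9\rho_2$, with an effort bound that does not depend on $\sigma$. The constants are large, and we do not address the cost of computing (6).

### C. Controller Design

Take $r=2$ and assume that $A_2^\star<\infty$. The feedback is a funnel controller of standard type (cf. [4]). Its role here is to convert the planner's effort into an input bound.

**Step I.** Generate $c,\dot c$ with the planner of Theorem 1 for the map (2), and put $\bar a=K_2n^4A_2^\star$.

**Step II.** Choose any radius $\vartheta\in(0,\varepsilon]$ and any gains $k_x,k_v>0$. Apply

$$e=x-c,\qquad s=\dot e+k_xe,\qquad \xi=\frac{s}{k_x\vartheta},\qquad u=-k_v\frac{\xi}{1-|\xi|^2}. \tag{15}$$

Neither step uses the plant model or future values of $p$.

### D. Closed-Loop Analysis

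Taylor's formula gives $|\dot c|\le2R/h+\bar ah/2$ for all $h>0$, so $|\dot c|\le2\sqrt{R\bar a}$. By Assumption 1, there are constants $\underline M>0$, $\overline M$ and $\overline N$ such that

$$\underline MI\preceq M(x)\preceq\overline MI,\qquad|N(t,x,v)|\le\overline N$$

whenever $|x|\le R$ and $|v|\le2\sqrt{R\bar a}+2k_x\vartheta$. These constants appear only in the analysis.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $A_2^\star<\infty$. Suppose that $|e(0)|<\vartheta$ and $|\xi(0)|<1$. Then, for every scenario, every maximal solution of (1), (15) is global and satisfies $|e(t)|<\vartheta$. Thus $x(t)\in H(p(t))$ at all times, and $x(t)\in S(p(t))$ whenever $p(t)$ is compatible. Moreover, $|u(t)|\le\max\{|u(0)|,\overline U\}$, where*

$$\overline U=\overline M\Big(K_2n^4A_2^\star+\overline N/\underline M+2k_x^2\vartheta\Big). \tag{16}$$

*Proof.* **Phase I.** Write the closed loop in the variables $(e,\xi)$ on the open set $\{|e|<\vartheta,\ |\xi|<1\}$. Its right-hand side satisfies the Carathéodory conditions, so maximal solutions in this set exist. Fix one, defined on $[0,T)$.

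On this interval $x\in c+\vartheta\mathbb B\subset H(p(t))\subset R\mathbb B$, and $|\dot e|=|s-k_xe|\le2k_x\vartheta$. The bounds $\underline M,\overline M,\overline N$ therefore apply.

**Phase II.** We have $\dot s=M^{-1}(u-N)-\ddot c+k_x\dot e$. Since $u$ is a nonpositive multiple of $s$, we have $s^\top M^{-1}u\le-|s||u|/\overline M$. Hence, almost everywhere,

$$\frac12\frac{d}{dt}|s|^2\le\frac{|s|}{\overline M}\big(\overline U-|u|\big).$$

By (15), $|u|$ is a continuous, strictly increasing function of $|s|$. So $|u|$ cannot increase while it exceeds $\overline U$. This proves the input bound on $[0,T)$.

**Phase III.** The input bound gives $|\xi|\le\bar\xi$ for some $\bar\xi<1$. From $\dot e=-k_xe+k_x\vartheta\xi$ we get $|e(t)|\le\max\{|e(0)|,\vartheta\bar\xi\}<\vartheta$. The solution stays in a compact subset of the open set, so $T=\infty$. The constraints now follow from (2) and (3). ∎

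**Corollary 1.** *In Theorem 2, suppose that $|N|\le\overline N$ holds for $|x|\le R$ and all velocities, and that $e(0)=\dot e(0)=0$. Suppose that for every scenario there are an initial state and an input with $\|u\|_\infty\le U$ that keep $x(t)\in F(p(t))$. These may be chosen with full knowledge of the model, the disturbance and the scenario. Then (15) satisfies*

$$\|u\|_\infty\le\frac{\overline M}{\underline M}\Big(K_2n^4(U+\overline N)+\overline N\Big)+2\overline Mk_x^2\vartheta .$$

*Proof.* The assumed trajectories are center lines, so $A_2^\star\le(U+\overline N)/\underline M$. Insert this in (16) and use $u(0)=0$. ∎

For a free point of unknown mass, the model-free causal controller thus needs at most $K_2n^4$ times the worst-case force of the best fully informed controller, plus a term that vanishes as $\vartheta\to0$.

## IV. Example: Outputs That Share a Budget

A single coupled hard constraint already forces a polynomial loss. Let $n\ge3$ and $\mu=\varepsilon$. Let $P=\{p\in\mathbb R^n:p_i\ge0,\ \sum_ip_i\le1\}$, with the $\ell_1$ distance. Take

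$$H=\Big\{x\in[-\varepsilon,1+\varepsilon]^n:\ \sum_ix_i\le\frac n2+\varepsilon\sqrt n\Big\},\qquad S(p)=\{x:\ x_i\ge3p_i-2-\varepsilon\ \ \forall i\}.$$

At most one $p_i$ exceeds $2/3$, so every configuration is compatible, and

$$F(p)=\Big\{y\in[0,1]^n:\ \sum_iy_i\le\frac n2,\ \ y_i\ge3p_i-2\ \ \forall i\Big\}. \tag{17}$$

**Theorem 3.** *For (17), $A_r^\star\le Kn^{1/2-r}$, while every causal planner has effort at least $r!/4$. Hence the factor in (13) cannot be of smaller order than $n^{r-1/2}$.*

*Proof.* Fix a scenario and put $E_i=\{t:p_i(t)>2/3\}$. Times in different sets $E_i$ are at least $2/3$ apart. With $T=(n-2)/12\ge n/36$, an interval of length $4T$ therefore meets at most $1+6T=n/2$ of these sets.

Fix a smooth probability density $\psi$ supported in $[-1,1]$. Let $c_i$ be the convolution of $T^{-1}\psi(\cdot/T)$ with the indicator function of $E_i+[-T,T]$. Then $0\le c_i\le1$, $c_i=1$ on $E_i$, and $|c_i^{(r)}|\le KT^{-r}$. Moreover, $c_i(t)=c_i^{(r)}(t)=0$ unless $E_i$ meets $[t-2T,t+2T]$. So $c$ satisfies (3), and $|c^{(r)}|\le K\sqrt n\,T^{-r}$. This proves the first assertion.

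Now take a causal planner with effort $a$, and let $c$ be its response to $p\equiv0$. The budget forces $c_i(1)\le1/2$ for some $i$. Let $\tilde c$ be the response to $p(t)=\min\{t,1\}\,\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector. Then $\tilde c_i(1)=1$.

By causality, $c$ and $\tilde c$ have the same derivatives of orders $0,\dots,r-1$ at $t=0$. Taylor's formula gives $1/2\le|\tilde c(1)-c(1)|\le2a/r!$. ∎

**Remark 3.** Each scenario in the second half of this proof has a constant center line. If only these $n+1$ scenarios were allowed, the clairvoyant effort would be zero, while causal planners would still need $r!/4$. So (13) cannot hold scenario by scenario, and it cannot hold for arbitrary classes of scenarios. Lemma 1 relies on the fact that, under Assumption 2, a scenario may turn back and revisit configurations.

## V. Conclusions

For bounded convex hard and soft constraints that may follow any rate-limited path, knowledge of the future lowers the worst-case effort by at most a polynomial factor in the number of outputs. Up to constants depending on $r$, the largest possible factor lies between $n^{r-1/2}$ and $n^{r+2}$. For suitably initialized EL systems, a model-free feedback turns this into a bound on the peak input. The exact exponent for $r\ge2$, efficient implementations, and nonconvex constraints remain open.

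## Appendix: The Sharp Order for $r=1$

For speed, the lower bound of Theorem 3 is attained up to a constant, and no memory is needed. The proof averages gradients, as in the definition of the Steiner point [15] and of Sellke's functional Steiner point [10]. The function averaged here need not be convex.

**Theorem 4.** *Let Assumption 2 hold, let $F$ have Property 1, and let $A_1^\star<\infty$. Then there is a map $f:P\to\mathbb R^n$ with $f(p)\in F(p)$ and*

$$|f(p)-f(q)|\le\sqrt n\,A_1^\star\,d(p,q).$$

*Thus $c(t)=f(p(t))$ is a causal planner with effort at most $\sqrt n\,A_1^\star$.*

*Proof.* For a list $L=(p_0,\dots,p_k)$, let $Y(L)$ be the set of first points $y_0$ of sequences that satisfy

$$y_i\in F(p_i),\qquad |y_i-y_{i-1}|\le A_1^\star d(p_i,p_{i-1}).$$

Joining the $p_i$ by geodesics gives a scenario. So such sequences exist when $A_1^\star$ is replaced by any larger number. By compactness, $Y(L)$ is a nonempty compact subset of $F(p_0)$. Define

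$$h(p,\theta)=\inf_{L:\ p_0=p}\ \max_{y\in Y(L)}\theta^\top y,\qquad\theta\in\mathbb R^n.$$

If $L$ starts at $p$, then $Y((q,L))\subset Y(L)+A_1^\star d(p,q)\mathbb B$. Together with the symmetric statement, this gives

$$|h(p,\theta)-h(q,\theta)|\le A_1^\star d(p,q)\,|\theta|. \tag{18}$$

Since $Y(L)\subset F(p)$, we also have

$$h(p,\theta+\theta')\le h(p,\theta)+\max_{y\in F(p)}\theta'^\top y .$$

Hence $h(p,\cdot)$ is Lipschitz, and so it is differentiable almost everywhere. At each point of differentiability, $\theta'^\top\nabla_\theta h\le\max_{y\in F(p)}\theta'^\top y$ for all $\theta'$. This means that $\nabla_\theta h\in F(p)$.

Let $\Theta$ be a standard Gaussian vector in $\mathbb R^n$, and put

$$f(p)=\mathbb E\,\nabla_\theta h(p,\Theta)=\mathbb E[\Theta\,h(p,\Theta)].$$

The two expressions agree by Gaussian integration by parts. The first shows that $f(p)\in F(p)$. The second, with (18), gives for every unit vector $e$

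$$e^\top(f(p)-f(q))\le A_1^\star d(p,q)\,\mathbb E\big[|e^\top\Theta|\,|\Theta|\big]\le\sqrt n\,A_1^\star d(p,q).$$

This is the required Lipschitz bound. ∎

## References

[1] F. Mehdifar, C. P. Bechlioulis, and D. V. Dimarogonas, "Funnel control under hard and soft output constraints (extended version)," arXiv:2208.02006, 2022.

[2] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 7, pp. 471–493, 2002.

[3] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Transactions on Automatic Control*, vol. 53, no. 9, pp. 2090–2099, 2008.

[4] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," *Mathematics of Control, Signals, and Systems*, vol. 33, no. 1, pp. 151–194, 2021.

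[5] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Transactions on Automatic Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[6] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions for higher-order systems," arXiv:2606.04790, 2026.

[7] F. Mehdifar, C. P. Bechlioulis, and D. V. Dimarogonas, "Robust closed-form control for MIMO nonlinear systems under generalized conflicting time-varying hard and soft constraints," arXiv:2510.11393, 2025.

[8] Z. Liu and N. Ozay, "Quantifying the value of preview information for safety control," arXiv:2303.10660, 2023.

[9] S. Bubeck, Y. T. Lee, Y. Li, and M. Sellke, "Competitively chasing convex bodies," arXiv:1811.00887, 2018.

[10] M. Sellke, "Chasing convex bodies optimally," arXiv:1905.11968, 2019.

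[11] C. Fefferman, A. Israel, and G. K. Luli, "Finiteness principles for smooth selection," arXiv:1511.04804, 2015.

[12] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," arXiv:1801.00325, 2018.

[13] L. V. Kovalev, "Sharp Lipschitz retraction constants for hyperspaces of convex sets," arXiv:2612.09350, 2026.

[14] E. M. Wright, "Prouhet's 1851 solution of the Tarry–Escott problem of 1910," *American Mathematical Monthly*, vol. 66, pp. 199–201, 1959.

[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
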